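# Ghost-free Proofs for Regular Trace Contracts of Asynchronous Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware trace contracts specify what happens before, during and after a procedure call, and are meant to do so without ghost variables. We show when they can also be proved without them. We call a proof ghost-free if all it uses about the data are finitely many relations between observed program states. We consider regular contracts for run-to-completion programs with recursion, unbounded integer data and parameterless procedures. Under fully non-deterministic scheduling, we give a ghost-free rule that is sound and relatively complete for pre-traces and internal behavior, although the number of pending calls is unbounded and not determined by the state. For post-traces we prove, unconditionally, that no ghost-free calculus is complete: there is a terminating program that always closes its file, and no such calculus proves that it does. One ghost clock restores completeness. With FIFO scheduling, or with parameters, even pre-traces can lack a ghost-free proof.

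## 1 Introduction

Ghost variables are the standard means to reason about state on which a program depends, but which it does not store [19]. In an asynchronous program this state is the pool of pending calls. Proof methods record such state in a history variable [7] or in auxiliary counters [8].

Hähnle, Kamburjan and Scaletta [12] proposed *context-aware trace contracts* (CATs) as an alternative. A CAT constrains the trace before a call (the *pre-trace*), the call's *internal behavior*, and the trace after it (the *post-trace*). Data enter only through observation quantifiers, which bind the value of a program variable at some point of the trace. Their calculus is designed for a tree-like scheduler. They note that a fully non-deterministic or a FIFO scheduler can be put in its place in the semantics, and name richer concurrency models as the next goal. The rules for reasoning about traces and observations are left open. This raises a basic question: can observations replace ghost variables once scheduling is no longer tied to the call tree?

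**Main Contribution.** We answer this question for all three schedulers. Under non-deterministic (*free*) scheduling, the answer separates the past of a call from its future. The table states whether every valid regular contract has a ghost-free proof.

| Scheduler | Pre-trace and internal behavior | Post-trace as well |
|---|---|---|
| tree-like | yes (Cor. 1) | yes (Cor. 1) |
| free | **yes** (Thms. 1, 2) | **no** (Thm. 3); yes with one ghost clock (Thm. 5) |
| FIFO | no (Thm. 4) | no (Thm. 4) |
| free, with parameters | no (Thm. 4) | no (Thm. 4) |

The positive answer for free scheduling comes from one explicit rule. For a program with $d$ procedures, each of its premises relates $O(d\,2^d)$ states. The negative answers apply to every ghost-free calculus, including non-effective ones, and need no complexity-theoretic assumption.

**Setting.** Procedures run to completion, may be recursive, and work on global integer variables. As in [12], they have no parameters, except in the last row of the table. A *regular* contract consists of regular expressions over steps, which may refer to the states observed at the start and the end of the call. Completeness is relative to first-order arithmetic, in the sense of Cook [4]. Sect. 4.2 defines ghost-freeness and says which rules it excludes.

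**Approach.** A ghost-free proof cannot count pending calls, because the only numbers available to it are functions of boundedly many states. We show that any run violating a pre-trace supplies enough such numbers to refute itself. The distance to a violation falls by at most one per execution, so the states of the run name an initial segment of $\mathbb N$. Counts inside this segment can be used as arguments of the distance function, which then names a longer segment. Counts outside it are too large to matter. After $d+1$ rounds the whole pool is accounted for.

For post-traces a large count does matter, since every pending call must eventually run. Here we turn a ghost-free proof into an NP algorithm for a problem that provably has none.

**Summary of Contributions and Structure.** Sect. 2 reviews earlier work, and Sect. 3 fixes the semantics. Sect. 4 defines contracts and ghost-free proofs. The complete rule is given in Sect. 5 and illustrated in Sect. 6. Sect. 7 contains the impossibility results and the repair by a clock, and Sect. 8 concludes. All theorems are proved in the appendix.

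## 2 State of the Art

**Traces and Completeness.** The logic of CATs derives from that of Bubel et al. [2]. For sequential programs, Gurov and Hähnle [11] obtain completeness relative to an oracle for entailment between trace formulas. Heidler and Hähnle [13] give a sound, incomplete calculus for this entailment. Our oracle decides only first-order statements about states. Clarke [3] ruled out complete Hoare logics for certain languages by restricting to finite interpretations. Our negative results use the same device, with a complexity bound in place of undecidability. Abadi [1] showed that clocks affect the strength of temporal proof systems.

**Ghost State and Counting.** Farzan et al. [8] synthesize auxiliary counters for programs with unboundedly many threads. Hoenicke et al. [14] avoid auxiliary variables through a strict hierarchy of assertions that relate several threads at one time. Our assertions instead relate global states at different times. We know of no earlier completeness theorem without auxiliary counters for an unbounded pool together with unbounded data.

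Over finite data, free scheduling corresponds to Petri nets [10]. Our soundness proof adapts Rackoff's induction on counters [20], with the thin configurations of Künnemann et al. [16]. Their arguments bound the length of runs in terms of the size of a finite system. No such bound exists in our setting, and the new step is to replace it by numbers named by observed states. Our lower bound uses multiplication triples [5, 6, 17] and weak doubling [15]. Procedure summaries are classical [22].

## 3 Program Semantics

### 3.1 The Language

**Definition 1 (Program).** A program has a precondition $\mathit{Init}$ and a finite set $M$ of procedures, including $\mathtt{main}$, with bodies
$$b ::= a \mid m() \mid\ !m() \mid b;b \mid b+b .$$
The *actions* $a$ are assignments, tests, `skip` and file operations. Calls $m()$ are synchronous, calls $!m()$ are asynchronous, and $+$ is choice. Conditionals are built from tests and choice.

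A *path* of $m$ is obtained by resolving all choices in its body, inserting $\mathsf{invoc}(m')$ before each $!m'()$, and enclosing the result in $\mathsf{start}(m)$ and $\mathsf{pop}(m)$. These three events are actions that do not change the state. Each procedure has finitely many paths.

**Example 1.** The following program issues write requests, any of which may be dropped. Its precondition is $0<i\le x$.

```
main()  { open(f); !issue() }
issue() { if (i > 0) { i = i-1; (!work() + skip); !issue() } }
work()  { write(f); x = x-1; if (x == 0) close(f) }
```

The states do not record which requests were dropped, so they do not determine the number of pending calls of `work`.

### 3.2 Interpretations and Runs

**Definition 2 (Interpretation).** The vocabulary has a $k$-ary predicate symbol for every formula of first-order arithmetic over $k$ copies of the program variables. It includes $\mathit{Init}$ and a binary symbol $R_a$ for each action $a$. For the three events, $R_a$ is equality. An *interpretation* consists of a non-empty set of states and a relation on it for each symbol. In the *standard interpretation* $\mathfrak S$, states are integer valuations and each symbol means what its formula says.

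**Definition 3 (Execution, Run).** An *execution* of a sequence of actions and calls follows $R_a$ for each action $a$, performs an execution of a path of $m$ for each $m()$, and *posts* a call of $m$ for each $!m()$. Executions are finite. Their *trace* is the alternating sequence of states and actions.

A *run* is a finite sequence of consecutive executions of procedures, starting in a state that satisfies $\mathit{Init}$. The *pool* initially holds one call of $\mathtt{main}$. Each execution removes a call of its procedure from the pool and adds the calls it posts. The *free* scheduler may remove any call, and the *FIFO* scheduler removes the oldest. A run is *complete* if its final pool is empty.

For *tree-like* scheduling, the asynchronous calls of each path are instead made synchronously, in any order, just before its final $\mathsf{pop}$.

Thus the free and FIFO schedulers act only when no procedure is active, as usual [10]. The composition rules of [12], which were written for the tree-like case, consult the scheduler at every return.

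A program is *always terminating* if, in $\mathfrak S$, no computation from an initial state blocks or is infinite.

## 4 Contracts

### 4.1 Regular Trace Contracts

A *step formula* is a Boolean combination of tests on the action of a step and of predicates. The predicates may be applied to the two states of the step and to two observed states $y_1,y_2$. *Regular trace formulas* are built from step formulas and state formulas by chop, conjunction, disjunction and iteration. We write $\cdot\cdot$ for an arbitrary trace and $\overset{a}{\cdot\cdot}$ for a trace without action $a$.

**Definition 4 (Regular Contract, Adherence).** A *regular contract* for $m$ is a triple $C_m=\ \ll\theta_a\mid\theta_s\mid\theta_c\gg$ of regular trace formulas. An execution of $m$ within a run, nested or not, splits the trace into the parts before, during and after it. Let $y_1,y_2$ be its first and last state.

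- Procedure $m$ *weakly adheres* to $C_m$ if, for every execution of $m$ in every run, the first two parts satisfy $\theta_a$ and $\theta_s$.
- It *adheres* to $C_m$ if, for every execution of $m$ in every complete run, the three parts satisfy $\theta_a$, $\theta_s$ and $\theta_c$.

The two notions follow [12], where only complete runs are considered. For always terminating programs this makes no difference in $\mathfrak S$, since every run extends to a complete one.

**Example 2.** In Example 1, `work` weakly adheres to $\ll \cdot\cdot\,\mathsf{open}(f)\overset{\mathsf{close}(f)}{\cdot\cdot}\mid\cdot\cdot\mid\cdot\cdot\gg$.

A contract can be compiled into the states. A *configuration* is a tuple $s=(q,\sigma,y_1,y_2)$, where $q$ comes from a fixed finite set and the other components are states.

**Lemma 1 (Monitor).** *Given a program and a regular contract $C_m$, one can duplicate the paths of $m$ and define quantifier-free formulas $\mathit{Init}$, $R_a$, $\mathit{Bad}$, $\mathit{Bad}'$ over configurations such that, in every interpretation:*

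1. *$m$ weakly adheres to $C_m$ iff no run over configurations ends in $\mathit{Bad}$;*
2. *$m$ adheres to $C_m$ iff no complete run over configurations ends in $\mathit{Bad}'$.*

A formula with configuration variables abbreviates finitely many formulas with state variables, one for each choice of the components $q$.

### 4.2 Ghost-free Proofs

**Definition 5 (Fact, Certificate).** A *fact* is a sentence $\forall\sigma_1\dots\sigma_k.\,B$ that is true in $\mathfrak S$, where $B$ is a Boolean combination of predicates and equations on the states $\sigma_1,\dots,\sigma_k$. A *judgment* is any statement that has a truth value in each interpretation. A *certificate* for a judgment is a finite set of facts such that the judgment holds in every interpretation satisfying them.

**Definition 6 (Ghost-free Calculus).** A calculus with finite derivations is *ghost-free* if each rule instance has a finite set of facts such that, in every interpretation satisfying them, the premises imply the conclusion.

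Collecting the facts used in a derivation gives the following.

**Proposition 1.** *Every judgment derivable in a ghost-free calculus has a certificate.*

The definition is generous:

- Predicates may contain arbitrary arithmetic, with quantifiers.
- A first-order side condition on observed values is a fact. A Skolem constant for an observation just adds one state variable.
- Symbolic execution of an assignment needs one fact for each predicate it rewrites.
- Rules that are valid by the trace semantics alone need no facts. This covers unfolding, fixed-point induction, laws of chop, contract application and any reasoning about the scheduler.

Completing a CAT calculus with rules of these kinds therefore yields a ghost-free calculus.

The definition excludes rules that carry data along a trace outside its states. Examples are rules that add a program variable or pass integer parameters through a fixed point. An oracle for trace entailment in $\mathfrak S$ is excluded as well.

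## 5 Proof Calculus

Fix a program with $d=|M|$ procedures and a regular contract, compiled as in Lemma 1. Let $\mathbb N_\omega=\mathbb N\cup\{\omega\}$, where $\omega$ is the greatest element and absorbs addition. Pools are vectors indexed by $M$, and $u_m$ is the unit vector of $m$.

### 5.1 Numerals

**Definition 7 (Annotation).** An *annotation* consists of the following arithmetically definable objects, where $c,p\in\mathbb N_\omega^M$:

- a function $\delta(s,c)$ with values in $\mathbb N_\omega$;
- a relation $E_w(s,s',p)$ for each $w$ that is a non-empty factor of a path or a call $m()$.

The intention is that $\delta$ is the distance to $\mathit{Bad}$, and that $E_w$ says that $w$ can lead from $s$ to $s'$ while posting at least $p$. The rule never quantifies over $c$ or $p$. It only substitutes the following terms for them.

**Definition 8 (Numeral).** Let $N_0=\{0,\omega\}$. For $0\le r\le d$, the set $N_{r+1}$ contains $N_r$ and all terms $\delta(s,\bar n)$ for which there are distinct $j_1,\dots,j_r\in M$ with
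$$n_{j_t}\in N_t\quad(1\le t\le r),\qquad n_j=\omega\ \text{ for all other } j .$$
The elements of $N_{d+1}$ are the *numerals*.

By induction, a term in $N_{r+1}$ contains at most $1+(1+2+\dots+2^{r-1})=2^r$ configurations. Up to the choice of these configurations there are finitely many numerals.

An *atom* has one of the forms
$$a+i\le b+c+i',\qquad a+i=b+c+i',\qquad E_w(s,s',\bar p),$$
where $a,b,c$ and the entries of $\bar p$ are numerals and $i,i'\in\{0,1\}$. Zero summands are omitted. An atom is an arithmetical statement about the states occurring in it. We regard it as *a single predicate symbol*, determined by its shape and its components $q$, applied to the list of these occurrences. In an arbitrary interpretation an atom has a truth value, but a numeral need not have a value.

### 5.2 Proof Rule

Rule **Observe** concludes weak adherence from the premises below. They are instantiated with numerals in all possible ways and universally closed over configurations. Vector inequalities are read componentwise, and an inequality with $\min$ on its left abbreviates a disjunction of two atoms.

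**Arithmetic.** These premises hold for every annotation.

- **(A)** Every clause of equality and inequality atoms that has at most five number variables and is valid in $\mathbb N_\omega$. The constants $0$ and $\omega$ may occur.

**Procedure Bodies.** These premises check each body against the summaries of its synchronous callees. Here $\alpha$ is a single action or call.

- **(E1)** $R_a(s,s')\wedge\bar p\le\bar0\ \to\ E_a(s,s',\bar p)$
- **(E2)** $\bar p\le u_m\ \to\ E_{!m()}(s,s,\bar p)$
- **(E3)** $E_\alpha(s,s',\bar p)\wedge E_w(s',s'',\bar p')\wedge\bar p''\le\bar p+\bar p'\ \to\ E_{\alpha w}(s,s'',\bar p'')$
- **(E4)** $E_w(s,s',\bar p)\ \to\ E_{m()}(s,s',\bar p)$, for each path $w$ of $m$

**Scheduling.** Here $e=\delta(s,\bar n)$ and $e'=\delta(s',\bar n')$ range over numerals, and $m$ over $M$.

- **(Bad)** $\mathit{Bad}(s)\ \to\ \delta(s,\bar\omega)=0$
- **(Step)** $E_{m()}(s,s',\bar p)\wedge 1\le n_m\wedge\bigwedge_j\big(\min(n'_j,e')+u_m(j)\le n_j+p_j\big)\ \to\ e\le e'+1$
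- **(Init)** $\mathit{Init}(s)\wedge\bigwedge_j\big(\min(n_j,e)\le u_{\mathtt{main}}(j)\big)\ \to\ \omega\le e$

There are finitely many premises, and each mentions $O(d\,2^d)$ states.

### 5.3 Properties of the Proof Rule

**Theorem 1 (Soundness).** *In every interpretation that satisfies the premises of Observe, the procedure weakly adheres to its regular contract under free scheduling.*

Hence Observe, together with an oracle for facts, is a ghost-free calculus. Most of the work lies in Theorem 1, since it must hold in interpretations where the atoms have nothing to do with numbers.

**Theorem 2 (Completeness).** *Consider a program with $d$ parameterless procedures under free scheduling. If a procedure weakly adheres to a regular contract in $\mathfrak S$, then for some annotation all premises of Observe are facts. They form a certificate whose facts mention $O(d\,2^d)$ states each.*

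**Corollary 1.** *Under tree-like scheduling, every valid judgment of adherence or weak adherence to a regular contract has a certificate.*

The corollary also follows from classical procedure summaries, because a tree-like program is a sequential one in disguise.

**Remark 1.** Theorem 2 applies to safety of unboundedly many threads with finite local state and unbounded shared data: take one procedure per local state. Its proof uses the integers only to define the annotation. With its predicates existentially quantified, the rule is therefore a sentence of strict NP [9]. For each fixed dimension, such a sentence defines non-coverability for vector addition systems with unit updates, given as unordered labelled graphs.

## 6 Case Study

We return to Examples 1 and 2. The contract does not mention $y_1,y_2$, so we drop them from configurations. Let $s$ be a configuration in which the file is open, $x>0$, $i\ge0$, and the monitor has not yet chosen an execution to check.

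A violation takes $x+1$ executions of `work`. Suppose the pool $c$ contains `issue` but not `main`. Then $k=\max(0,\,x+1-c(\mathtt{work}))$ further requests are needed, so
$$\delta(s,c)=\begin{cases}x+1+k&\text{if }k\le i,\\ \omega&\text{otherwise.}\end{cases}$$
Directly after `main` we have $k=x+1>i$, and the distance is $\omega$.

The simplest numeral is $\delta(s,\bar\omega)=x+1$. Read backwards along a hypothetical violating run, this numeral starts at $0$ and grows by at most one per execution. So it names an initial segment of $\mathbb N$.

At each point of the run there are two cases. If the number of pending `work` calls lies in the segment, then some state of the run names it, and that name is passed to $\delta$. Otherwise it exceeds $\delta(s,\bar\omega)$ and can be treated as $\omega$. Repeating this for the other procedures shows that the initial distance is finite, contrary to (Init).

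## 7 Limits of Ghost-free Proofs

A certificate remains valid when the states are restricted to those that one input can reach. If these are few, the certificate can be guessed and checked quickly.

**Lemma 2 (Small State Spaces).** *Consider a judgment of adherence or weak adherence whose contract mentions only actions, for a program whose actions are decidable in polynomial time. Let $H$ be a language. Suppose that from a word $x$ one can compute in polynomial time a state $\sigma_x$ and a set $S_x$ containing all states reachable from $\sigma_x$, such that in $\mathfrak S$:*

1. *if $x\in H$, then $\mathit{Init}(\sigma_x)$ holds;*
2. *if $x\notin H$, then starting the program in $\sigma_x$ can violate the judgment.*

*If the judgment has a certificate, then $H\in\mathrm{NP}$.*

**Theorem 3 (Post-Traces).** *There is an always terminating program with parameterless procedures such that, under free scheduling, $\mathtt{main}$ adheres in $\mathfrak S$ to*
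$$\ll\cdot\cdot\mid\cdot\cdot\mid\cdot\cdot\,\mathsf{close}(f)\,\cdot\cdot\gg,$$
*but this judgment has no certificate. Hence no ghost-free calculus derives it.*

The program is an interpreter for counter nets that stores the counters in the pool. It has no synchronous calls, and its only non-determinism is scheduling. Its precondition is an arithmetical property of the input net.

For the next theorem we also consider *parameters*. A pending call then remembers the state in which it was posted, and the actions of its execution may read that state, through ternary symbols $R_a$. Lemma 2 and its proof are unaffected.

**Theorem 4 (FIFO Scheduling and Parameters).** *In each of the following settings there is an always terminating program with a procedure that adheres and weakly adheres in $\mathfrak S$ to $\ll\cdot\cdot\,\mathsf{open}(f)\,\cdot\cdot\mid\cdot\cdot\mid\cdot\cdot\gg$, while neither judgment has a certificate:*

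1. *FIFO scheduling with parameterless procedures;*
2. *free scheduling with parameters.*

For parameterless procedures and free scheduling, very little ghost state is missing. The *clocked version* of a program has one extra variable $t$ over $\mathbb N$. It is initially $1$, is incremented by every $\mathsf{invoc}$ action, and is otherwise unused.

**Theorem 5 (One Clock Suffices).** *Consider a program with parameterless procedures under free scheduling. If a procedure adheres to a regular contract in $\mathfrak S$, then the same judgment for the clocked version has a certificate.*

The semantics of [12] already numbers calls consecutively. Theorem 5 suggests making such numbers available to observation quantifiers.

## 8 Conclusion

For regular contracts and parameterless procedures under free scheduling, observations replace ghost variables completely for the past of a call and for the call itself. They cannot do so for its future, whatever ghost-free rules are added. The positive result also fails with FIFO scheduling and with parameters. A complete CAT calculus for active objects with either feature therefore needs a means of carrying data that observation does not provide.

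**Future Work.** We do not know whether the exponential number of observed states in Theorem 2 is necessary. Rule Observe uses case distinctions on numerals, and it is open whether Horn clauses suffice. We also do not know the least number of procedures for which Theorem 3 holds.

## A Appendix

### A.1 Proof of Lemma 1

Give each path of $m$ a copy whose $\mathsf{start}$ and $\mathsf{pop}$ are marked. A regular trace formula mentions finitely many predicates, so a deterministic finite automaton that reads their truth values at each step decides it.

The components $y_1,y_2$ are arbitrary initially and never change. The component $q$ allows at most one marked execution and checks that it starts in $y_1$ and ends in $y_2$. It also runs the automata for $\theta_a,\theta_s,\theta_c$ before, during and after that execution.

$\mathit{Bad}$ says that the marked execution has ended and one of the first two automata rejects. $\mathit{Bad}'$ says that it has ended and one of the three rejects. Any one execution of $m$ in a run can be marked, which gives both equivalences. ∎

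### A.2 Proof of Theorem 1

Fix an interpretation that satisfies the premises. Numerals now contain configurations of this interpretation.

A numeral $a$ *denotes* $k\in\mathbb N$ if there are numerals $a_0,\dots,a_k$, with $a_k$ being $a$, such that the atoms $a_0=0$ and $a_{t+1}=a_t+1$ hold. The numeral $0$ denotes $0$. Every number below a denoted number is denoted. We do not need denotations to be unique.

**Lemma 3 (Arithmetic).**

1. *If $a,b,c$ denote $k,l,h$ and $k+i\le l+h+i'$, then the atom $a+i\le b+c+i'$ holds. The same is true for equality.*
2. *If $a\le b+1$ holds and $b$ denotes $l$, then $a$ denotes some $k\le l+1$.*
3. *If $a$ denotes a number, then $\omega\le a$ does not hold.*

*Proof.* (1) We use induction on $k$. Let $a',b',c'$ be the predecessors of $a,b,c$ in their chains, where these exist.

If $k,l>0$, the atom holds for $a',b',c$ by induction. A clause of (A) transfers it to $a,b,c$, using $a=a'+1$ and $b=b'+1$. The case $k,h>0$ is symmetric.

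Otherwise $k=0$ or $l=h=0$. If $k+l+h\le1$, the chains state the exact values of $a,b,c$ with at most four variables, and one clause of (A) gives the atom. In the only remaining case the atom is an inequality, $k=0$, and $l>0$ or $h>0$. It then follows from $a=0$ together with $b=b'+1$ or $c=c'+1$.

(2) We use induction on $l$. By (A), either $a=b+1$ or $a\le b$ holds. In the first case $a$ denotes $l+1$. In the second case, if $l=0$, then (A) gives $a=0$. If $l>0$, then (A) gives $a\le b'+1$, and the induction hypothesis applies.

(3) Follow the chain, using the clauses $a=0\to\neg(\omega\le a)$ and $a=a'+1\wedge\omega\le a\to\omega\le a'$. ∎

**Lemma 4 (Summaries).** *Suppose $w$ has an execution from $s$ to $s'$ that posts the vector $\pi$, and $\bar p$ denotes a vector $\rho\le\pi$. Then $E_w(s,s',\bar p)$ holds.*

*Proof.* We use induction on the number of actions and calls executed. Actions and asynchronous calls follow from (E1), (E2) and Lemma 3(1). Synchronous calls follow from (E4).

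For a sequence $\alpha w$, let the two parts post $\pi_1$ and $\pi_2$. The vectors $\min(\rho,\pi_1)$ and $\min(\rho,\pi_2)$ are denoted, since they lie below $\rho$. Their sum is at least $\rho$. Apply the induction hypothesis to both parts, then Lemma 3(1) and (E3). ∎

Suppose now that some run ends in $\mathit{Bad}$. Let $s_0,\dots,s_\ell$ be the configurations before, between and after its executions, and let $c_0,\dots,c_\ell\in\mathbb N^M$ be the corresponding pools. Define
$$I_r=\{k\in\mathbb N\mid\text{each of }0,\dots,k\text{ is denoted by a numeral in }N_r\}.$$
These sets are initial segments of $\mathbb N$. They contain $0$ and grow with $r$.

Let $J\subseteq M$ with $|J|=r$. A *witness* for $(i,J)$ is a numeral $e=\delta(s_i,\bar n)\in N_{r+1}$ that denotes some $k\in I_{r+1}$, such that for every $j\in J$:

$$e\ \text{ or }\ n_j\ \text{ denotes a number that is at most }c_i(j).\tag{$*$}$$

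**Lemma 5 (Witnesses).** *Every pair $(i,J)$ has a witness.*

*Proof.* We use induction on $r$ and, inside it, downward induction on $i$.

For $i=\ell$, the numeral $\delta(s_\ell,\bar\omega)$ denotes $0$ by (Bad), so it is a witness. For $i<\ell$, enumerate $J$ as $j_1,\dots,j_r$ with $c_i(j_1)\le\dots\le c_i(j_r)$.

*Case 1: $c_i(j_t)\notin I_t$ for some $t$.* By the outer induction, $(i,\{j_1,\dots,j_{t-1}\})$ has a witness $e\in N_t$, which denotes some $k\in I_t$. Since $I_t$ is an initial segment,
$$k<c_i(j_t)\le\dots\le c_i(j_r).$$
So $(*)$ also holds for $j_t,\dots,j_r$, and $e$ is a witness for $(i,J)$.

*Case 2: $c_i(j_t)\in I_t$ for all $t$.* Choose $n_{j_t}\in N_t$ denoting $c_i(j_t)$, and put $n_j=\omega$ for $j\notin J$. Then $e=\delta(s_i,\bar n)$ lies in $N_{r+1}$ and satisfies $(*)$. It remains to show that $e$ denotes an element of $I_{r+1}$.

Let $e'=\delta(s_{i+1},\bar n')$ be a witness for $(i+1,J)$, denoting $k'\in I_{r+1}$. Let the execution from $s_i$ to $s_{i+1}$ belong to $m$ and post $\pi$. Then
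$$c_i\ge u_m,\qquad c_{i+1}=c_i-u_m+\pi .$$

For $j\in J$, one of $e'$ and $n'_j$ denotes some $k_j\le c_{i+1}(j)$. Choose $p_j$ denoting $\min(k_j,\pi(j))$. For $j\notin J$, put $p_j=0$. We check the three hypotheses of (Step).

- $E_{m()}(s_i,s_{i+1},\bar p)$ holds by Lemma 4.
- $1\le n_m$ holds by Lemma 3(1) if $m\in J$, and by (A) if $n_m$ is $\omega$.
- For $j\notin J$, the inequality for $j$ holds by (A), since $n_j$ is $\omega$. For $j\in J$, it follows by Lemma 3(1) from
$$k_j+u_m(j)\le c_i(j)+\min(k_j,\pi(j)).$$
If the minimum is $\pi(j)$, this says $k_j\le c_{i+1}(j)$. If it is $k_j$, this says $u_m(j)\le c_i(j)$.

Hence $e\le e'+1$ holds. By Lemma 3(2), $e$ denotes some $k\le k'+1$. If $k\le k'$, then $k\in I_{r+1}$. If $k=k'+1$, then $k\in I_{r+1}$ because $k'\in I_{r+1}$ and $e$ itself lies in $N_{r+1}$. ∎

Take a witness $e$ for $(0,M)$. Since $c_0=u_{\mathtt{main}}$, condition $(*)$ and Lemma 3(1) give the hypothesis of (Init). So $\omega\le e$ holds, contradicting Lemma 3(3). Thus no run ends in $\mathit{Bad}$, and Lemma 1 gives weak adherence. ∎

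### A.3 Proofs of Theorem 2 and Corollary 1

We work in $\mathfrak S$. Let $E_w(s,s',p)$ say that $w$ has an execution from $s$ to $s'$ that posts at least $p$. Let $\delta(s,c)$ be the least number of freely scheduled executions that lead from $s$ with pool $c$ to $\mathit{Bad}$, or $\omega$ if this is impossible. A pool entry $\omega$ is never exhausted. Both objects are arithmetically definable by coding finite executions.

Premises (A), (E1)–(E4) and (Bad) are immediate. For the other two we use the following property:

$$\delta(s,c)=k<\omega\ \text{ and }\ c'(j)\ge\min(c(j),k)\text{ for all }j\quad\Longrightarrow\quad\delta(s,c')\le k.\tag{$\dagger$}$$

To see it, repeat the same $k$ executions from $c'$. An entry with $c'(j)\ge c(j)$ stays at least as large as before. An entry with $c'(j)\ge k$ cannot run out, because only $k$ calls are removed in total.

For (Step), we may assume $e'<\omega$. By the hypotheses, one execution of $m$ leads from $(s,\bar n)$ to $s'$ with a pool of at least $\min(\bar n',e')$. By $(\dagger)$, at most $e'$ further executions reach $\mathit{Bad}$. So $e\le e'+1$.

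For (Init), suppose the hypothesis holds and $e<\omega$. Then $(\dagger)$ gives $\delta(s,u_{\mathtt{main}})<\omega$, so a run ends in $\mathit{Bad}$. This contradicts weak adherence.

All premises are therefore facts, and by Theorem 1 they form a certificate. ∎

For Corollary 1, note that a tree-like program posts nothing. It is thus a freely scheduled program whose non-empty runs are all complete. The empty run ends in neither $\mathit{Bad}$ nor $\mathit{Bad}'$. The proofs of Theorems 1 and 2 use no special property of $\mathit{Bad}$, so they apply to $\mathit{Bad}'$ as well. ∎

### A.4 Proof of Lemma 2

Let $F$ be a certificate. On input $x$, interpret each $R_a$ on $S_x$ as in $\mathfrak S$. Guess relations on $S_x$ for $\mathit{Init}$ and the other symbols in $F$. Accept if $\mathit{Init}(\sigma_x)$ and all facts of $F$ hold. Since $F$ is fixed, this takes polynomial time.

If $x\in H$, the restriction of $\mathfrak S$ to $S_x$ is an accepting guess, because facts are universal sentences.

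Conversely, an accepting guess gives an interpretation that satisfies $F$, so the judgment holds in it. Its runs from $\sigma_x$ are exactly those of $\mathfrak S$, and the contract mentions only actions. By condition 2, $x\in H$. ∎

### A.5 Proof of Theorem 3

A *net* is a list of lines of the forms

`inc u; goto l`,  `dec u; goto l`,  `goto l0 or l1`,  `stop`,

where $u$ is a counter over $\mathbb N$ and `dec` blocks at zero. A net starts at line $0$ with all counters zero. It *accepts* if it can reach `stop` with all counters zero. It is *finite* if it has no infinite run.

We write $\mathsf{loop}\{\dots\}$ for repetition an arbitrary number of times. The next lemma uses known techniques [5, 6, 17]. We include a proof because we need the nets to be finite.

**Lemma 6 (Hard Nets).** *There are a fixed finite set $U$ of counters, a decidable language $H\notin\mathrm{NP}$, and a polynomial-time map from words $x$ to finite nets $\mathcal N_x$ over $U$, such that $x\in H$ iff $\mathcal N_x$ does not accept.*

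*Proof.* **The language.** Let $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$. The non-deterministic time hierarchy theorem [21] gives $\mathrm{NE}\not\subseteq\mathrm{NP}$. Suppose $\mathrm{coNE}\subseteq\mathrm{NP}$. Then $\mathrm{NP}\subseteq\mathrm{NE}\subseteq\mathrm{coNP}$, so $\mathrm{NP}=\mathrm{coNP}$ and $\mathrm{NE}\subseteq\mathrm{NP}$, a contradiction. Hence we can choose $H\in\mathrm{coNE}\setminus\mathrm{NP}$.

Let $n=|x|+1$. Take a machine for the complement of $H$ and encode the two halves of its tape as numbers. This gives a counter machine $C_x$ with zero tests, a fixed set of counters and $O(n)$ lines, which accepts iff $x\notin H$. If it accepts, it does so with at most $2^{cn}$ tests and $2^{2^{cn}}$ steps, for a constant $c$.

**Zero tests.** Given a counter machine with $h$ tested counters, add a reservoir $v$ and counters $z,w$. Pair each increment of a tested counter with a decrement of $v$, and conversely. The tested counters and $v$ then have a constant sum $B$.

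To test a counter, list these $h+1$ counters as $v_0,\dots,v_h$, with the tested one first, and execute:

```
z -= 2
for j = 1,...,h:  loop { v_j -= 1;     v_{j-1} += 1;  w -= 1 }
for j = h,...,1:  loop { v_{j-1} -= 1; v_j += 1;      w -= 1 }
```

The first pass moves at most $B-v_0$ units, and the second at most $B$. So $w$ falls by at most $2B$. It falls by exactly $2B$ iff $v_0$ was zero and all loops were exhausted, and in that case all $v_j$ are restored.

Start from a *triple*, that is, $v=B$ and $w=Bz$, with the tested counters zero. Then $w-Bz$ never decreases across a test. A run that ends with $z=w=0$ has therefore performed only correct tests. Conversely, every run of the machine with exactly $z/2$ tests, in which the sum of the tested counters stays at most $B$, can be simulated in this way.

**Main phase.** Put $r=cn+1$ and $K=4r+2$. The main phase of $\mathcal N_x$ has three stages.

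1. Execute $z\mathrel{+}=2K$ and $\mathsf{loop}\{v\mathrel{+}=1;\ w\mathrel{+}=2K\}$. This produces a triple for $K$ tests with an arbitrary $B$.
2. With this triple, simulate the following machine, whose counters $v',z',w'$ are untested. It executes $\mathsf{loop}\{v'\mathrel{+}=1;\ a\mathrel{+}=1\}$ and $b\mathrel{+}=1$. It doubles each of $a$ and $b$ exactly $r$ times, using a scratch counter and two tests per doubling. It then moves $a$ to $w'$ and $b$ to $z'$, using one test each. This takes $K$ tests and produces a triple with $z'=2^r$ and an arbitrary $B'$.
3. With the new triple, simulate $C_x$ on fresh counters, followed by any number of tests of an unused counter.

If the main phase ends with $z=w=z'=w'=0$, then stage 2 was correct, hence so was stage 3, and $C_x$ accepts. If $C_x$ accepts, take $B'=2^{2^{cn}}$ and $B=2^r(B'+1)$. This gives such a run of length $2^{2^{O(n)}}$.

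**Finiteness.** Precede every instruction of the main phase by a decrement of a counter *fuel*. To produce fuel, use the fragment

```
g' += 1
loop { g -= 1;  loop { g' -= 1; t += 1 };  loop { t -= 1; g' += 2 } }
```

It has no infinite run, and it can set $g'$ to $2^g$. Apply it twice, starting from $g=c'n$ for a sufficiently large constant $c'$. This can produce enough fuel for the accepting run above.

After the main phase, add loops that decrement each counter other than $z,w,z',w'$, and then `stop`. The resulting net is finite, has $O(n)$ lines, and accepts iff $C_x$ does. ∎

**The program.** The input net is stored in read-only variables, from which its lines are read by Gödel's $\beta$-function. The precondition says that $\mathit{pc}=\mathit{coin}=o=0$ and that the input is a finite net over $U$ that does not accept. This condition is arithmetical. There is one procedure `tok_u` for each $u\in U$.

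```
main()  { open(f); o = 1; !guard(); !step(); !flip() }
flip()  { coin = 1 - coin }
guard() { if (line pc is not "stop") SHUT }
step()  { if (line pc is "inc u; goto l") { !tok_u(); GO(l) }
          else if (line pc is "goto l0 or l1") GO(l_coin) }
tok_u() { if (line pc is "dec u; goto l") GO(l) else SHUT }

GO(l) abbreviates  { pc = l; !step(); !flip() }
SHUT  abbreviates  { if (o == 1) { close(f); o = 0 } }
```

Start the program with $\mathit{pc}=\mathit{coin}=o=0$ on any finite net. The executions of `GO` form a run of the net, because the number of pending calls of `tok_u` never exceeds the value of $u$ in that run. So there are finitely many of them. Apart from `main`, only executions that perform `GO` post calls. Hence the program always terminates.

We claim that some complete run does not close the file iff the net accepts.

In a complete run that does not close the file, `SHUT` is never executed. So the number of pending calls of `tok_u` always equals the value of $u$. Also, `guard` runs when $\mathit{pc}$ is at a `stop` line, which is never left. The final pool is empty, so the net accepts.

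Conversely, follow an accepting run of the net. Schedule `step` at an increment and `tok_u` at a decrement. At a choice, schedule `flip` if necessary, and then `step`. The required calls are pending, because `main` and each `GO` post both `step` and `flip`. At `stop`, run `guard` and the remaining calls of `step` and `flip`. The run is complete and the file is still open.

Any $\mathsf{close}(f)$ occurs after `main` has ended. By the claim and the precondition, `main` adheres to the contract in $\mathfrak S$.

Now let $\sigma_x$ hold the net $\mathcal N_x$, with $\mathit{pc}=\mathit{coin}=o=0$. Let $S_x$ consist of the $O(n)$ states that hold this net, have $\mathit{pc}$ at one of its lines, and have $\mathit{coin},o\in\{0,1\}$. Both conditions of Lemma 2 hold. A certificate would thus give $H\in\mathrm{NP}$, contradicting Lemma 6. ∎

### A.6 Proof of Theorem 4

In both programs, the contract belongs to the procedure `use() { write(f) }`. Both programs always terminate, so a violating run extends to a complete one. The arguments therefore cover adherence and weak adherence alike.

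**(1)** Take a decidable language $H\subseteq\{0,1\}^*$ outside NP. It is decided by a deterministic queue automaton that starts with $x\#$ in its queue and never empties the queue before halting.

The program has one procedure for each queue symbol and a variable $q$ for the control state. The input $z$ holds the bits of $x$, least significant first, below a leading $1$. By synchronous recursion, `main` repeatedly posts the symbol for the last bit of $z$ and halves $z$, until $z=1$. It then posts $\#$.

If $q$ is not halting, a symbol procedure performs the automaton's transition and posts the symbols to be appended. On entering a halting state, it opens the file if that state is accepting, and it posts `use` in either case. If $q$ is already halting, it does nothing.

Under FIFO scheduling, the pool is the automaton's queue until the automaton halts. So the program terminates, and it satisfies the contract iff $x\in H$. Let the precondition say that $q$ is initial and $x\in H$. Only $O(|x|+1)$ states are reachable from each input, and they can be listed in polynomial time. Lemma 2 excludes a certificate.

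**(2)** Consider nets with any number of counters. Deciding whether such a net can reach `stop`, with arbitrary counter values, is EXPSPACE-hard [18]. If it can, then it can do so in a number of steps doubly exponential in a polynomial of its size [20]. The fuel construction of Lemma 6 therefore makes the net finite without changing the answer.

By the space hierarchy theorem there is $H\in\mathrm{EXPSPACE}\setminus\mathrm{NP}$. We obtain a polynomial-time map from words $x$ to finite nets that reach `stop` iff $x\notin H$.

Modify the interpreter of Sect. A.5 as follows:

- Use a single procedure `tok`, whose parameter is the counter named in the line that posted it.
- Remove `open(f)` and `guard`, and replace `SHUT` by `skip`.
- Let `step` post `use` at a `stop` line.

The program still terminates and simulates only runs of the net, and it can simulate each of them. So it can violate the contract iff the net can reach `stop`. Let the precondition require a finite net that cannot reach `stop`. Polynomially many states are reachable from each input, and Lemma 2 excludes a certificate. ∎

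### A.7 Proof of Theorem 5

Take $0$, $\omega$ and the terms $t(s)$ as numerals. Let $E_w(s,s',p)$ now say that some execution of $w$ from $s$ to $s'$ posts *exactly* $p$. Let $\mathit{Reach}(s,c)$ say that some run ends in $s$ with pool $c$. The following sentences are facts:

- (A), and (E1)–(E4) with $=$ in place of $\le$;
- $\mathit{Init}(s)\to t(s)=1$;
- $R_a(s,s')\to t(s')=t(s)+1$ for $\mathsf{invoc}$ actions, and $R_a(s,s')\to t(s')=t(s)$ for all other actions;
- $\mathit{Init}(s)\wedge\bar n=u_{\mathtt{main}}\to\mathit{Reach}(s,\bar n)$;
- $\mathit{Reach}(s,\bar n)\wedge1\le n_m\wedge E_{m()}(s,s',\bar p)\wedge\bar n'+u_m=\bar n+\bar p\ \to\ \mathit{Reach}(s',\bar n')$;
- $\mathit{Reach}(s,\bar0)\to\neg\mathit{Bad}'(s)$.

Fix an interpretation satisfying these facts, and a complete run in it that posts $h$ calls in total. Lemma 3 holds as before. By (A), if $a=b$ holds and $b$ denotes $k$, then so does $a$. The facts on $t$ therefore show that all of $0,\dots,h+1$ are denoted.

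Every entry of a pool, and of a vector posted by a part of the run, is at most $h+1$, and hence is denoted. The induction of Lemma 4 gives $E_w(s,s',\bar p)$ for each execution in the run, whenever $\bar p$ denotes exactly the vector it posts.

Induction along the run then gives $\mathit{Reach}(s_i,\bar n)$ whenever $\bar n$ denotes the pool $c_i$. The final pool is denoted by $\bar0$, so the run does not end in $\mathit{Bad}'$. By Lemma 1, the facts form a certificate for adherence. ∎
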